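# HOW MANY HEAVY-TAILED AUXILIARY VARIABLES CAN GENERALIZED EMPIRICAL LIKELIHOOD WEIGHTS INCORPORATE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple random Phase II sample of size $n$, a fixed fraction of Phase I, is weighted to reproduce the Phase I means of $d$ auxiliary variables. We ask how large $d$ can be if the effective sample size is to remain $(1-o_p(1))n$. The linear combinations of the variables are assumed to have a common tail index $\alpha\le2$, uniformly over directions. For $\alpha<2$, exact power tails, $d\to\infty$ and $d\log d=o(n)$, the least sum of squared weight adjustments, divided by $d^{2/\alpha}$, has an explicit stable limit that does not involve the dependence among the variables. In this range the best weights preserve the sample size if and only if $d=o(n^{\alpha/2})$. For symmetric laws we find the worst-case critical exponent of every Cressie–Read divergence of order at most two. It is $\alpha/2$ for nonnegative quadratic weights, but only $\alpha/(2+\alpha)$ for empirical likelihood and exponential tilting. The gap persists under finite variance, where the exponents are $1$ and $1/2$. In a normal linear model with exact power tails, we obtain the limit law of the regression estimator at $d\asymp n^{\alpha/2}$ and a matching lower bound for all estimators of the Phase I mean.

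*Keywords and phrases:* Calibration, Effective sample size, Generalized empirical likelihood, Infinite variance, Many auxiliary variables, Two phase sampling.

## 1. Introduction.

Suppose that $X$ is recorded for $N$ subjects and $Y$ for only $n$ of them. Calibration assigns weights $P_1,\dots,P_n$ to the complete cases so that their weighted average of $Z=u(X)\in\mathbb R^d$ equals the average over all $N$ subjects. Regression weights and raking (Deville and Särndal, 1992), empirical likelihood weights (Hellerstein and Imbens, 1999) and entropy balancing (Hainmueller, 2012) are of this kind. They belong to the generalized empirical likelihood (GEL) family, whose members agree to first order in the classical theory (Newey and Smith, 2004).

For fixed $d$ and $\alpha\ge2$ moments, Chan, Liu, Yam and Yung obtained the rate $\max_i|nP_i-1|=O_p(n^{1/\alpha-1/2})$ under regularity conditions. They left open whether the weights can be used when $\alpha<2$, having seen in simulations that the weights stop converging while the estimator still appears to benefit. Since calibration is commonly applied to many variables, we study a quantitative form of their question: how many heavy-tailed variables can be incorporated, and by which member of the family?

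We measure the cost of calibration by $\Delta=\sum_i(nP_i-1)^2$. The effective sample size $1/\sum_iP_i^2$ equals $n/(1+\Delta/n)$, so nothing is lost to first order exactly when $\Delta=o_p(n)$. Throughout, Phase II is a simple random subsample, and all linear combinations of $Z$ have tail index $\alpha$ in a uniform sense. There are two main findings.

First, let $\alpha<2$, let the tails be asymptotically exact powers, and let $d\to\infty$ with $d\log d=o(n)$. Then the least possible $\Delta$ has order $d^{2/\alpha}$, in place of the familiar order $d$. Its limit law, including the constant, is the same for independent coordinates, multivariate $t$ vectors and all symmetric stable vectors.

Second, the members of the GEL family cease to be equivalent. For symmetric laws and $0<\alpha\le2$, nonnegative quadratic weights accommodate $d=n^\gamma$ variables for every $\gamma<\alpha/2$. Empirical likelihood and exponential tilting do so for $\gamma<\alpha/(2+\alpha)$, and for each larger $\gamma<1$ there are laws on which they fail. The reason is that their divergences grow almost linearly. To match an extreme subject outside Phase II, they can prefer one enormous weight to many moderate ones.

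The earlier theory for growing $d$ that we know of requires finite variances or small leverages. This includes Hjort, McKeague and Van Keilegom (2009) and Chen, Peng and Qin (2009) on empirical likelihood, and Chan, Yam and Zhang (2016) on calibration. Shen and Xu (2026) control empirical likelihood weights uniformly for $d$ up to nearly $n^{2/3}$ under sub-Gaussian tails. Lei and Ding (2021) analyse regression adjustment when the largest leverage vanishes, and examine Cauchy covariates numerically. With infinite variance, Peng (2004) treats empirical likelihood for a scalar mean. Adomaityte, Defilippis, Loureiro and Sicuro (2023) and Takanami, Takahashi and Kabashima (2026) study high-dimensional regression for Gaussian scale mixtures and for independent entries, respectively.

Our proofs borrow three ideas: the link between leverage and prediction error used by Mourtada (2022), the scatter functional of Kent and Tyler (1991), and the golfing scheme of Gross (2011). Section 2 treats the weights and needs no model for $Y$. Section 3 treats the weighted mean under a linear model. Section 4 returns to the simulations that prompted the question.

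## 2. GEL weights and their dispersion.

Let subjects $1,\dots,n$ form Phase II, and let $\mathbf Z$ be the $n\times d$ matrix with rows $Z_i^T$. Put
$$M=\mathbf Z^T\mathbf Z,\qquad S=\sum_{i\le n}Z_i,\qquad c_i=\frac nN-1\{i\le n\},\qquad b=\sum_{i\le N}c_iZ_i .$$
With $P_i=(1+\delta_i)/n$, the constraints $\sum P_i=1$ and $\sum P_iZ_i=\bar Z_N$ read
$$\mathbf 1^T\delta=0,\qquad \mathbf Z^T\delta=b. \tag{2.1}$$
We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\|\cdot\|_r$ for the $\ell_r$ norm on $\mathbb R^n$, so that $\Delta=\|\delta\|_2^2$. The least squares weights minimize $\Delta$ subject to (2.1), and they may be negative. Whenever the inverse exists, their cost is
$$\Delta_{\rm LS}=b^T(M-SS^T/n)^{-1}b. \tag{2.2}$$

For a real number $s\le2$, the Cressie–Read weights $\hat\delta$ minimize $\sum_i\phi_s(1+\delta_i)$ subject to (2.1) and $\delta_i\ge-1$, where
$$\phi_s(w)=\frac{w^s-sw+s-1}{s(s-1)}$$
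is extended by continuity. The case $s=0$ is empirical likelihood, and $s=1$ is exponential tilting, also called raking or entropy balancing. These are the GEL weights $P_i\propto\rho'(\lambda^T(Z_i-\bar Z_N))$ for logarithmic and exponential $\rho$, with no compactness restriction on $\lambda$. The case $s=2$ gives the stable balancing weights of Zubizarreta (2015) with exact balance.

Let $D$ be the minimum value and $\Delta_s=\|\hat\delta\|_2^2$. Costs are set to $\infty$ when the weights do not exist. Define
$$q=\max(s,1),\qquad \zeta=\frac2\alpha+\frac2q-1 .$$
The dimension and the law of $Z$ may change with $n$. Constants $c,C$ depend on neither.

**Assumption 2.1** The vectors $Z_1,\dots,Z_N$ are i.i.d., and $n/N\to p\in(0,1)$.

**Assumption 2.2** Fix $\alpha\in(0,2]$. For each $n$ there is a measurable function $\sigma$ on $\mathbb R^d$, positive away from zero and satisfying $\sigma(tv)=|t|\sigma(v)$, such that
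$$c\min\{1,\sigma(v)^\alpha\}\le \mathbb E\min\{1,(v^TZ)^2\}\le C\sigma(v)^\alpha\qquad\text{for all }v .$$

For $\alpha<2$ this holds if $\mathbb P(|v^TZ|>t\sigma(v))\asymp t^{-\alpha}$ uniformly in $v\ne0$ and $t\ge1$. For $\alpha=2$ it says that every $v^TZ$ has a finite second moment, and that $|v^TZ|$ exceeds a fixed fraction of its $L^2$ norm with probability bounded below. The limit theorem needs exact tails.

**Assumption 2.3** We have $\alpha<2$, and $\{1-\mathbb E\cos(v^TZ)\}/\sigma(v)^\alpha\to1$ as $\sigma(v)\to0$, uniformly in $v$ and $n$.

This implies the inequalities of Assumption 2.2, because $(1-\cos x)/2\le\min(1,x^2)\le C\int_0^1(1-\cos tx)\,dt$. It covers the following nondegenerate laws.

- All symmetric $\alpha$-stable laws, for which $\mathbb E\cos(v^TZ)=e^{-\sigma(v)^\alpha}$.
- Multivariate $t$ laws with $\alpha$ degrees of freedom, whose projections agree up to scale.
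- Factor models $Z=\sum_k\xi_ka_k$ with i.i.d. factors satisfying $\log\mathbb Ee^{it\xi}\sim-|t|^\alpha(1-ic'\operatorname{sgn}t)$ as $t\to0$. Here $\sigma(v)^\alpha=\sum_k|v^Ta_k|^\alpha$, and the factors may be skewed.

Symmetry is needed only for the results on nonnegative weights.

**Assumption 2.4** The vectors $Z$ and $-Z$ have the same law.

We write $\tilde O_p$ for $O_p$ up to a fixed power of $\log n$.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, if $d\to\infty$ and $d\log d=o(n)$, then $\Delta_{\rm LS}/d^{2/\alpha}$ converges in law to the positive stable variable $V$ with*
$$\mathbb Ee^{-xV}=\exp(-\kappa x^{\alpha/2}),\qquad \kappa=\frac{p^{\alpha-1}(1-p)}{\Gamma(1+\alpha/2)} .$$
*In this range, therefore, calibrated weights with $\Delta=o_p(n)$ exist if and only if $d=o(n^{\alpha/2})$.*

**Theorem 2.2.** *Under Assumptions 2.1, 2.2 and 2.4, let $s\le2$ and $1\le d\le n^\gamma$ with $\gamma<2\alpha/(2+\alpha)$. Then the Cressie–Read weights exist with probability tending to one, and*
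$$\Delta_s=\tilde O_p(d^{\zeta}),\qquad \max_{i\le n}|nP_i-1|=\tilde O_p(d^{\zeta/2}).$$

**Theorem 2.3.** *Under Assumption 2.1, let $s<2$ and $d=\lfloor n^\gamma\rfloor$ with $0<\gamma<\alpha/2$.*

*(a) If $\alpha<2$ and $\nu<\min(\gamma\zeta,2/\alpha)$, there are laws satisfying Assumptions 2.2–2.4 for which $\mathbb P(\Delta_s\ge n^\nu)\to1$.*

*(b) If $\alpha=2$ and $1<\nu<\min(\gamma\zeta,1+\gamma)$, there are laws satisfying Assumptions 2.2 and 2.4 for which $\liminf\mathbb P(\Delta_s\ge n^\nu)>0$.*

By Theorem 2.2, the weights in these examples exist with probability tending to one, and the same data give $\Delta_2=o_p(n)$. The failure is thus caused by the choice of divergence.

**Corollary 2.1.** *Under Assumption 2.1, let $0<\alpha\le2$, $s\le2$ and $d=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$. If $\gamma<1/\zeta$, then $\Delta_s=o_p(n)$ for all laws satisfying Assumptions 2.2 and 2.4. If $\gamma>1/\zeta$, this fails for some such laws.*

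The first claim follows from Theorem 2.2, since $1/\zeta\le\alpha/2\le2\alpha/(2+\alpha)$. The second follows from Theorem 2.3 when $\gamma<\alpha/2$, and from Theorem 2.1 and $\Delta_s\ge\Delta_{\rm LS}$ otherwise.

| Weights | Critical exponent $1/\zeta$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| $s\le1$: empirical likelihood, exponential tilting | $\alpha/(2+\alpha)$ | $1/3$ | $1/2$ |
| $1<s<2$ | $(2/\alpha+2/s-1)^{-1}$ | $s/(s+2)$ | $s/2$ |
| $s=2$: nonnegative quadratic | $\alpha/2$ | $1/2$ | $1$ |

The proofs rest on five lemmas, in all of which Assumption 2.1 is in force. The first passes from linear to quadratic forms.

**Lemma 2.1.** *Let Assumption 2.2 hold. For an invertible matrix $A$, put $Q=|A^TZ|^2$ and $\tau(A)=\mathbb E\,\sigma(AG)^\alpha$, where $G\sim N(0,I_d)$.*

*(a) $c\min\{1,\tau(A)\}\le\mathbb E\min(1,Q)\le C\tau(A)$.*

*(b) Under Assumption 2.3, uniformly in $n$ and $A$ as $\tau(A)\to0$,*
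$$1-\mathbb Ee^{-Q/2}\sim\tau(A),\qquad \mathbb E\frac Q{1+Q}\sim2^{\alpha/2}\Gamma(1+\alpha/2)\,\tau(A).$$

**Proof.** Assumption 2.2 gives $\mathbb P(|v^TZ|>t)\le C\sigma(v)^\alpha t^{-\alpha}$. Together with $\min(1,x^2)\le|x|^{\alpha/2}$, this yields
$$\sigma(v)^{\alpha/2}\asymp\mathbb E|v^TZ|^{\alpha/2}. \tag{2.3}$$
Let $W=\sigma(AG)^{\alpha/2}$, with $G$ independent of $Z$. Given $Z$, the variable $G^TA^TZ$ is normal, so Minkowski's inequality gives
$$(\mathbb EW^4)^{1/4}\le C\,\mathbb E_Z\big(\mathbb E_G|G^TA^TZ|^{2\alpha}\big)^{1/4}\le C\,\mathbb E|G^TA^TZ|^{\alpha/2}\le C\,\mathbb EW .$$
Hence $\mathbb E\sigma(AG)^{2\alpha}\le C\tau(A)^2$. Since $\min(1,|y|^2)\asymp\mathbb E\min\{1,(G^Ty)^2\}$, we have $\mathbb E\min(1,Q)\asymp\mathbb E\min\{1,\sigma(AG)^\alpha\}$. The upper bound in (a) is immediate, and the lower bound follows from the Paley–Zygmund inequality.

Under Assumption 2.3, for each $\epsilon>0$ and all $v$,
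$$|1-\mathbb E\cos(v^TZ)-\sigma(v)^\alpha|\le\epsilon\sigma(v)^\alpha+C_\epsilon\sigma(v)^{2\alpha}.$$
Take $v=\sqrt{2t}\,AG$ and average over $G$ to get
$$|1-\mathbb Ee^{-tQ}-(2t)^{\alpha/2}\tau(A)|\le\epsilon(2t)^{\alpha/2}\tau(A)+C_\epsilon' t^\alpha\tau(A)^2 .$$
The choice $t=1/2$ gives the first claim in (b). Integration against $e^{-t}dt$ gives the second. □

The weights and the assumptions are invariant under invertible linear maps of $Z$. The next lemma chooses coordinates that take the place of standardization by a covariance matrix.

We use the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$. Its smallest eigenvalue falls below $\mu_-/2$ with probability at most $de^{-\mu_-/(8R)}$. Its largest exceeds $2\mu_+$ with probability at most $de^{-\mu_+/(3R)}$.

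**Lemma 2.2.** *Let Assumption 2.2 hold, and let $L=L_n\ge1$ satisfy $Ld=o(n)$. For large $n$, after a deterministic invertible linear change of coordinates, $\tilde Z=Z/(1+|Z|^2)^{1/2}$ satisfies*
$$n\,\mathbb E\tilde Z\tilde Z^T=LI. \tag{2.4}$$
*In these coordinates, for all $t>0$ and all $v$,*
$$n\,\mathbb E\min(1,|Z|^2/t)\le CLd\,t^{-\alpha/2}, \tag{2.5}$$
$$n\,\sigma(v)^\alpha\le CLd^{1-\alpha/2}|v|^\alpha, \tag{2.6}$$
$$\mathbb P\{M\succeq(L/2)I\}\ge1-de^{-L/8}. \tag{2.7}$$

**Proof.** As for the multivariate $t$ scatter functional (Kent and Tyler, 1991), maximize
$$F(A)=\log\det A-(n/L)\,\mathbb E\log(1+Z^TAZ)$$
over positive definite $A$. By (2.3), $F$ is finite and $\sigma$ is bounded away from zero on the unit sphere. Assumption 2.2 gives $\mathbb P(|v^TZ|>c\sigma(v))\ge c$ for $v\neq0$. Thus, for some $a_n>0$,
$$F(A)\le\log\det A-(cn/L)\log\{1+a_n\lambda_{\max}(A)\}.$$
For large $n$ we have $cn/L>d$, so $F\to-\infty$ when an eigenvalue tends to $0$ or $\infty$. A maximizer $A$ exists. Its first-order condition is (2.4) after $Z$ is replaced by $A^{1/2}Z$.

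The trace of (2.4) gives $\mathbb E\min(1,|Z|^2)\le2Ld/n\to0$. Lemma 2.1(a) then gives $\tau(I)\le CLd/n$, and applying it again with $A=t^{-1/2}I$ proves (2.5). For a unit vector $v$,
$$\mathbb E\min\{1,d(v^TZ)^2\}\le\mathbb P(|Z|>1)+2d\,\mathbb E(v^T\tilde Z)^2\le4Ld/n .$$
The lower bound in Assumption 2.2, applied to $\sqrt d\,v$, proves (2.6). Finally, $M\succeq\sum_{i\le n}\tilde Z_i\tilde Z_i^T$ and $|\tilde Z_i|\le1$, so (2.7) follows from the matrix Chernoff inequality. □

The universal constant in Theorem 2.1 comes from the next lemma, which involves no tail condition.

**Lemma 2.3.** *Suppose that $d\to\infty$ and that $M$ is invertible with probability tending to one. Let $Q=Z^TM^{-1}Z$ for an independent copy $Z$. Then $(n/d)\,\mathbb E[Q/(1+Q)\mid M]\to1$ in probability.*

**Proof.** For positive semidefinite $A$ define
$$H(z,A)=z^T(A+zz^T)^+z=\sup_v\{2v^Tz-v^T(A+zz^T)v\},\qquad g(A)=\mathbb EH(Z,A).$$
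The function $H$ takes values in $[0,1]$ and decreases in $A$. When $M$ is invertible, $H(Z,M)=Q/(1+Q)$.

The leverages of $k+1$ vectors sum to their rank. By exchangeability, the Gram matrix $M_k$ of $k$ observations therefore satisfies
$$\mathbb Eg(M_k)=\frac{\mathbb E\operatorname{rank}M_{k+1}}{k+1}\le\frac d{k+1}.$$
In particular, $n\,\mathbb Eg(M)=d+o(d)$.

Split Phase II into $m=\lceil\sqrt d\rceil$ blocks $I_k$ of size at most $\lceil n/m\rceil$, and let $M_{-k}$ be $M$ with block $k$ removed. Put $U=\sum_k|I_k|g(M_{-k})$. Then $U\ge ng(M)$ and $\mathbb EU\le d/(1-1/m)$, so $U=ng(M)+o_p(d)$. By monotonicity,
$$\operatorname{rank}M\le\sum_k\sum_{i\in I_k}H(Z_i,M_{-k}).$$
Given $M_{-k}$, the inner sum has mean $|I_k|g(M_{-k})$ and variance no larger than its mean. By the Cauchy–Schwarz inequality, the double sum differs from $U$ by at most $(m\,\mathbb EU)^{1/2}=o(d)$ in $L^1$.

It follows that $ng(M)/d\ge1-o_p(1)$. This variable is nonnegative and its mean tends to one, so it tends to one in probability. □

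We next construct nearly nonnegative adjustments. Following Gross (2011), each step uses fresh observations to reduce the residual.

**Lemma 2.4.** *Let Assumptions 2.2 and 2.4 hold, with $d\le n^\gamma$ for some $\gamma<1$. Put $J=\lceil2\log_2n\rceil$ and use the coordinates of Lemma 2.2 with $L=64J$. Divide Phase II into two halves. For $k=1,2$, let $b_k$ be independent of the $k$th half, with $|b_k|=O_p(B)$ for a deterministic $0<B\le n$. Then, with probability tending to one, there is $x\in\mathbb R^n$ with $\mathbf Z^Tx=b_1+b_2$, and*
$$\min_ix_i\ge-o_p(1),\qquad\|x\|_2=O_p(B).$$
*If $\alpha<2$, then also $\|x\|_1=O_p(\sqrt d\,B)$.*

**Proof.** Each half contains $J$ disjoint batches of size $n_0=\lfloor n/(2J)\rfloor$. Put $L_0=n_0L/n$, which is at least $16$ for large $n$. Let $\eta$ be a small positive constant if $\alpha<2$, and let $\eta=0$ if $\alpha=2$. Given a target $v$, put $a=\eta|v|/\sqrt d$. For $i$ in a batch independent of $v$, set
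$$x_i=\frac2{L_0}\,\frac{v^TZ_i}{1+|Z_i|^2}\,1\{v^TZ_i>a\}\ge0,\qquad v'=v-\sum_ix_iZ_i .$$
Expectations in this step are conditional on $v$. By symmetry and (2.4),
$$\mathbb Ev'=(n/L)\,\mathbb E\big[\tilde Z(v^T\tilde Z)1\{|v^TZ|\le a\}\big].$$
This vanishes when $\alpha=2$. When $\alpha<2$, the Cauchy–Schwarz inequality, (2.4), Assumption 2.2 and (2.6) give
$$|\mathbb Ev'|^2\le\frac nL\,\mathbb E\big[(v^TZ)^21\{|v^TZ|\le a\}\big]\le C\frac nLa^{2-\alpha}\sigma(v)^\alpha\le C\eta^{2-\alpha}|v|^2 .$$
Choose $\eta$ so that this is at most $|v|^2/8$. Symmetry and (2.4) also give
$$\mathbb E\sum_ix_i^2(1+|Z_i|^2)\le\frac{4n_0}{L_0^2}\cdot\frac12\,\mathbb E(v^T\tilde Z)^2=\frac{2|v|^2}{L_0}\le\frac{|v|^2}8 .$$
This bounds both $\mathbb E\sum x_i^2$ and $\mathbb E|v'-\mathbb Ev'|^2$. Hence $\mathbb E|v'|^2\le|v|^2/4$. When $a>0$, we have $x_i\le2(v^T\tilde Z_i)^21\{v^TZ_i>0\}/(aL_0)$, so $\mathbb E\sum x_i\le\sqrt d\,|v|/\eta$.

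Start from $v=b_k$ and pass through the $J$ batches of the $k$th half, replacing $v$ by $v'$ each time. Summing the geometric series gives the required norm bounds. The two runs leave a total residual $r$ with $|r|=O_p(2^{-J}B)=O_p(B/n^2)$. By (2.7), with probability tending to one it is removed by adding $\mathbf ZM^{-1}r$ to $x$. This vector has $\ell_1$ norm at most $\sqrt n\,|r|$, which is both $o_p(1)$ and $O_p(B)$. □

**Lemma 2.5.** *Let Assumptions 2.2 and 2.4 hold, with $d\le n^\gamma$ for some $\gamma<1$. With probability tending to one, every $x$ with $\mathbf Z^Tx=b$ can be corrected to a solution $\delta=x+z$ of (2.1), where*
$$\|z\|_\infty=O_p\big(\|x\|_1\sqrt{\log n}/n\big),\qquad \|z\|_r\le2n^{1/r-1}\|x\|_1\le2\|x\|_r\quad(1\le r\le2).$$

**Proof.** By Lemma 2.2, $M$ is invertible with probability tending to one. Let $e=\mathbf 1-\mathbf ZM^{-1}S$. Then $\mathbf Z^Te=0$ and $\mathbf 1^Te=\|e\|_2^2=n-S^TM^{-1}S$.

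Condition on the vectors $Z_i$ up to sign, which fixes $M$. The mean of $S^TM^{-1}S$ over the signs is $d$, so $\|e\|_2^2=n-o_p(n)$. Since $\sum_{j\le n}(Z_i^TM^{-1}Z_j)^2\le1$, Hoeffding's inequality gives $\|e\|_\infty=O_p(\sqrt{\log n})$. Take $z=-(\mathbf 1^Tx)\,e/\|e\|_2^2$ and apply Hölder's inequality. □

**Proof of Theorem 2.1.** Use Lemma 2.2 with $L=16\log d$, and work on the event $M\succeq(L/2)I$, whose probability tends to one. Write $|y|_M^2=y^TM^{-1}y$. Then $|y|_M\le|y|$ for $y\in\mathbb R^d$, and $|\mathbf Z^Tx|_M\le\|x\|_2$ for $x\in\mathbb R^n$.

*a) The intercept is negligible.* The terms of $S$ with $|Z_i|>1$ number $O_p(Ld)$, so their sum has squared $|\cdot|_M$ norm $O_p(Ld)$. The sum of the other terms has total variance at most $CLd$ and mean $\mu=n\,\mathbb EZ1\{|Z|\le1\}$.

For a unit vector $v$ and $a=\epsilon\sqrt{L/n}$, (2.4) and the Cauchy–Schwarz inequality give
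$$|v^T\mu|\le na+\{2nL\,\mathbb P(|v^TZ|>a)\}^{1/2}.$$
By (2.6), $\mathbb P(|v^TZ|>a)\le C\epsilon^{-\alpha}(Ld/n)^{1-\alpha/2}\to0$. As $\epsilon$ is arbitrary, $|\mu|^2=o(nL)$, and so $|\mu|_M^2=o(n)$. Thus $|S|_M^2=o_p(n)$. Since $(1-|S|_M^2/n)M\preceq M-SS^T/n\preceq M$, (2.2) gives
$$\Delta_{\rm LS}=(1+o_p(1))\,|b|_M^2 .$$

*b) The extreme subjects outside Phase II dominate.* Put $t=d^{2/\alpha-1/8}$ and $\mathcal B=\{i\le N:|Z_i|^2>t\}$. By (2.5),
$$\mathbb E|\mathcal B|\le CLd^{\alpha/16},\qquad \mathbb E\sum_{i\notin\mathcal B}|Z_i|^2\le CLd\,t^{1-\alpha/2}=o(d^{2/\alpha}),\qquad\max_{i\le N}|Z_i|=O_p((Ld)^{1/\alpha}).$$
Because $\sum c_i=0$, the vector $\sum_{i\notin\mathcal B}c_iZ_i$ has mean zero, and hence norm $o_p(d^{1/\alpha})$. The Phase II members of $\mathcal B$ contribute at most $|\mathcal B|^{1/2}=o_p(d^{1/\alpha})$ to $|b|_M$.

For distinct $j,k>n$, apply (2.6) with $v=M^{-1}Z_k$ to obtain
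$$\mathbb P\big(|Z_j^TM^{-1}Z_k|>d^{1/\alpha-1/4}|Z_k|\ \big|\ M,Z_k\big)\le CLd^{-\alpha/4}/n .$$
The expected number of such exceedances with $k\in\mathcal B$ is at most $CL^2d^{\alpha/16-\alpha/4}\to0$. The cross products among the members of $\mathcal B$ outside Phase II therefore sum to
$$O_p\big(L^{2+1/\alpha}d^{2/\alpha-1/4+\alpha/8}\big)=o_p(d^{2/\alpha}).$$
With $Q_j=|Z_j|_M^2$, we conclude that
$$|b|_M=\frac nN\Big(\sum_{j>n}Q_j\Big)^{1/2}+o_p(d^{1/\alpha}).$$

*c) The limit law.* Lemmas 2.3 and 2.1(a) show that $\tau(M^{-1/2})\to0$ in probability. Lemmas 2.3 and 2.1(b) then give
$$2^{\alpha/2}\Gamma(1+\alpha/2)\,\tau(M^{-1/2})=(1+o_p(1))\,d/n .$$
Given $M$, the variables $Q_j$, $j>n$, are i.i.d. Applying Lemma 2.1(b) once more, for $x>0$,
$$\mathbb E\Big[\exp\Big(-\frac x{d^{2/\alpha}}\sum_{j>n}Q_j\Big)\Bigm|M\Big]=\Big(1-\frac{(1+o_p(1))\,x^{\alpha/2}}{n\,\Gamma(1+\alpha/2)}\Big)^{N-n}\to\exp\Big(-\frac{(1-p)\,x^{\alpha/2}}{p\,\Gamma(1+\alpha/2)}\Big)$$
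in probability. Take expectations and replace $x$ by $p^2x$. □

**Proof of Theorem 2.2.** From $\phi_s(1)=\phi_s'(1)=0$ and $\phi_s''(w)=w^{s-2}$ we get
$$\phi_s(1+y)\le C\min\{y^2,|y|^q\log n\}\qquad(-1/2\le y\le n), \tag{2.8}$$
and $\phi_s(1+y)\ge c\min(y^2,|y|^q)$ for $y\ge-1$. The latter implies
$$\sum_{|\hat\delta_i|\le1}\hat\delta_i^2+\sum_{|\hat\delta_i|>1}|\hat\delta_i|^q\le CD. \tag{2.9}$$
Hence $\Delta_s\le C(1+D^{2/q})$, and it suffices to prove that $D=\tilde O_p(d^{q\zeta/2})$.

Use the coordinates of Lemma 2.4. Let $b_2$ be the part of $b$ contributed by the first half of Phase II, and let $b_1=b-b_2$. Truncation at $|Z_i|^2\le t$, symmetry and (2.5) give $\mathbb P(|b_k|^2>t)\le CLd\,t^{-\alpha/2}$. Lemma 2.4 therefore applies with $B=(Ld)^{1/\alpha}$.

The resulting $x$ has $\|x\|_1=\tilde O_p(d^{1/\alpha+1/2})$ if $\alpha<2$, and $\|x\|_1=\tilde O_p(\sqrt{nd})$ if $\alpha=2$. Both bounds are $o_p(n/\sqrt{\log n})$ by the restriction on $\gamma$. With probability tending to one, Lemma 2.5 thus gives a solution $\delta$ of (2.1) with all $\delta_i\ge-1/2$.

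If $\alpha<2$, interpolation gives
$$\|\delta\|_q\le3\|x\|_1^{2/q-1}\|x\|_2^{2-2/q}=O_p(d^{1/q-1/2}B)=\tilde O_p(d^{\zeta/2}).$$
If $\alpha=2$, then $\|\delta\|_2^2=\tilde O_p(d)$ and $q\zeta/2=1$. In either case (2.8) bounds $D$ as required. □

**Proof of Theorem 2.3.** Part (b) is proved in the Appendix. For (a), choose
$$\max(\gamma,\alpha\nu/2)<\omega<\min(1,\alpha\gamma\zeta/2),\qquad K=\lfloor n^\omega\rfloor .$$
This is possible because $q<2$ implies $\zeta>2/\alpha$. Let
$$Z_i=\xi_ia_{k_i},$$
where $\mathbb Ee^{it\xi_i}=e^{-|t|^\alpha}$, the label $k_i$ is uniform on $\{1,\dots,K\}$, and all these variables are independent. We first draw $a_1,\dots,a_K$ independently from $N(0,I_d)$, and fix them at the end.

*a) The assumptions hold.* Let $\mathcal E$ be the event that
$$\frac1K\sum_k|v^Ta_k|\ge\frac{|v|}2,\qquad\frac1K\sum_k(v^Ta_k)^2\le4|v|^2\qquad\text{for all }v. \tag{2.10}$$
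By symmetrization and contraction, $\sup_{|v|=1}\big|K^{-1}\sum_k|v^Ta_k|-\sqrt{2/\pi}\big|$ has mean at most $4\sqrt{d/K}\to0$. The norm of the Gaussian matrix $(a_1,\dots,a_K)$ is $(1+o_p(1))\sqrt K$. Hence $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, define $\sigma(v)^\alpha=K^{-1}\sum_k|v^Ta_k|^\alpha$. Hölder's inequality gives $\sigma(v)\asymp|v|$. With $r=\min(2,2\alpha)>\alpha$,
$$0\le\sigma(v)^\alpha-\{1-\mathbb E\cos(v^TZ)\}\le\frac1K\sum_k|v^Ta_k|^r\le C\sigma(v)^r .$$
Thus Assumptions 2.2–2.4 hold uniformly over $\mathcal E$.

*b) Concentrated weights make $D$ small.* Fix any sequence of configurations in $\mathcal E$, and in this step use the coordinates of Lemma 2.4. Choose $\epsilon>0$ with $\epsilon\alpha/2+\omega/\alpha<\gamma\zeta/2$, and put
$$\mathcal B=\{j\le N:|Z_j|^2>d^{2/\alpha}n^{-\epsilon}\}.$$
By (2.5), $|\mathcal B|=\tilde O_p(n^{\epsilon\alpha/2})$.

With probability at least $1-2Ke^{-c\log^2n}$, each pair of a label and a sign occurs at some Phase II subject with $|\xi_i|\ge\{n/(K\log^2n)\}^{1/\alpha}$. Also $\max_{j\le N}|\xi_j|=O_p(n^{1/\alpha})$. Each $c_jZ_j$ is therefore a nonnegative multiple of one Phase II vector, with coefficient $\tilde O_p(K^{1/\alpha})$ uniformly in $j$. This gives $x'\ge0$ with
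$$\mathbf Z^Tx'=\sum_{j\in\mathcal B}c_jZ_j,\qquad\|x'\|_q\le\|x'\|_1=\tilde O_p(n^{\epsilon\alpha/2+\omega/\alpha}).$$

Split $\sum_{j\notin\mathcal B}c_jZ_j$ into two parts as in the preceding proof. By symmetry and (2.5), Lemma 2.4 applies with $B^2=Ld^{2/\alpha}n^{-\epsilon(1-\alpha/2)}$. It represents this sum by a vector $x$ with
$$\|x\|_q=\tilde O_p\big(d^{\zeta/2}n^{-\epsilon(2-\alpha)/4}\big).$$
We still have $\|x+x'\|_1=\tilde O_p(d^{1/\alpha+1/2})=o_p(n/\sqrt{\log n})$. Lemma 2.5 and (2.8) show that, for a fixed $\epsilon'>0$,
$$D^{1/q}\le d^{\zeta/2}n^{-\epsilon'} \tag{2.11}$$
with probability tending to one. The sequence of configurations was arbitrary, so this holds uniformly over $\mathcal E$. It therefore also holds for the random $a_k$.

*c) Weights with such a small divergence must be concentrated.* Return to the original coordinates. Let $j^*>n$ maximize $|\xi_j|$ outside Phase II, and let $k^*$ be its label. Then $n^{1/\alpha}/|\xi_{j^*}|=O_p(1)$. Let $\mathcal I$ index the $\lfloor d/2\rfloor$ largest values of $|\xi_i|$ in Phase II.

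Project $a_{k^*}$ onto the orthogonal complement of $\{a_{k_i}:i\in\mathcal I,\ k_i\ne k^*\}$. Call the result $v_0$, and put $v=v_0/|v_0|^2$. Then $v^Ta_{k^*}=1$, and $v$ annihilates the vectors just listed.

Given the labels and the $\xi_i$, the variable $|v_0|^2$ is chi-squared with at least $d/2$ degrees of freedom, and the remaining $a_k$ are independent of $v$. With probability tending to one, therefore,
$$\max_{k\ne k^*}|v^Ta_k|\le\varrho:=C\sqrt{(\log n)/d}.$$
The vector $v$ does not depend on the signs of the $\xi_i$. Over these signs, $v^Tb-(n/N)\xi_{j^*}$ has mean zero and variance at most
$$\sum_{i\ne j^*,\,k_i=k^*}\xi_i^2+\varrho^2\sum_{i\le N}\xi_i^2=O_p\big((K^{-1}+\varrho^2)\,n^{2/\alpha}\big).$$
It follows that
$$v^Tb=(n/N)\,\xi_{j^*}+o_p(n^{1/\alpha}). \tag{2.12}$$

On the other hand, (2.1) gives $v^Tb=\sum_{i\le n}\hat\delta_i\xi_i\,v^Ta_{k_i}$. The label $k^*$ is independent of the Phase II labels and multipliers. Its contribution to this sum is at most
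$$\Delta_s^{1/2}\Big(\sum_{i\le n,\,k_i=k^*}\xi_i^2\Big)^{1/2}=\Delta_s^{1/2}\,O_p\big((n/K)^{1/\alpha}\big).$$

The other labels contribute at most $\varrho\sum_{i\le n,\,i\notin\mathcal I}|\hat\delta_i\xi_i|$. For large $C$, the $j$th largest $|\xi_i|$ in Phase II exceeds $C(n/j)^{1/\alpha}$ with probability at most $\binom nj\{j/(2en)\}^j\le2^{-j}$. With probability tending to one, therefore, $(\xi_i)_{i\le n,\,i\notin\mathcal I}$ has $\ell_r$ norm at most $Cd^{1/r}(n/d)^{1/\alpha}$ for $2\le r\le\infty$. Applying Hölder's inequality separately to the two index sets in (2.9), we obtain
$$\varrho\sum_{i\le n,\,i\notin\mathcal I}|\hat\delta_i\xi_i|\le Cn^{1/\alpha}\sqrt{\log n}\,\Big(\frac{D^{1/2}}{d^{1/\alpha}}+\frac{D^{1/q}}{d^{\zeta/2}}\Big)=o_p(n^{1/\alpha}).$$
The last step uses (2.11) and $2/\alpha-q\zeta/2=(2-q)(1/\alpha-1/2)>0$.

Comparison with (2.12) gives $K^{2/\alpha}/\Delta_s=O_p(1)$. Since $2\omega/\alpha>\nu$, we have $\mathbb P(\Delta_s<n^\nu)\to0$ on average over the $a_k$. Some deterministic sequence of configurations in $\mathcal E$ has the same property. □

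## 3. Asymptotic properties of the weighted estimator.

For the estimating function $Y-\theta$, the weighted equation has the solution $\hat\theta=\sum_{i\le n}P_iY_i$. We compare it with $\bar Y_N$, the solution that complete data would give.

**Assumption 3.1** The pairs $(Y_i,Z_i)$ are i.i.d., with $Y=\beta_0+\beta^TZ+\varepsilon$, $\mathbb E[\varepsilon\mid Z]=0$ and $\mathbb E[\varepsilon^2\mid Z]\le C$. The law of $\varepsilon$ does not change with $n$ and has variance $\varsigma^2>0$.

**Assumption 3.2** The error $\varepsilon$ is normal and independent of $Z$.

In this section the weights satisfy (2.1) and depend only on $Z_1,\dots,Z_N$.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, if $\Delta=o_p(n)$, then $\sqrt n(\hat\theta-\bar Y_N)$ converges in law to $N(0,(1-p)\varsigma^2)$. If Assumption 3.2 also holds, then, whatever the size of $\Delta$,*
$$\sqrt n(\hat\theta-\bar Y_N)\mid Z_1,\dots,Z_N\ \sim\ N\big(0,\ \varsigma^2(1-n/N+\Delta/n)\big). \tag{3.1}$$

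**Proof.** By (2.1),
$$\sqrt n(\hat\theta-\bar Y_N)=\sqrt n(\bar\varepsilon_n-\bar\varepsilon_N)+n^{-1/2}\sum_{i\le n}\delta_i\varepsilon_i .$$
The central limit theorem applies to the first term. The second has conditional mean zero and conditional variance at most $C\Delta/n$. Under Assumption 3.2 the two terms are conditionally jointly normal, and they are uncorrelated because $\sum\delta_i=0$. □

Under the conditions of Corollary 2.1 and Assumption 3.1, the Cressie–Read estimator is thus root-$n$ normal about $\bar Y_N$ whenever $\gamma<1/\zeta$. In the examples of Theorem 2.3 with $\nu>1$ and normal errors, (3.1) shows that it is not even root-$n$ consistent, while the nonnegative quadratic estimator is root-$n$ normal.

The barrier at $n^{\alpha/2}$ applies to every method. Let $\hat\theta_{\rm LS}$ use the least squares weights.

**Theorem 3.2.** *Let Assumptions 2.1–2.3, 3.1 and 3.2 hold, with $d\to\infty$ and $d\log d=o(n)$.*

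*(a) If $d/n^{\alpha/2}\to a\in[0,\infty)$, then $\sqrt n(\hat\theta_{\rm LS}-\bar Y_N)$ converges in law to the sum of independent normal and symmetric $\alpha$-stable variables, with characteristic function*
$$\exp\big\{-(1-p)\varsigma^2t^2/2-a\kappa\,(\varsigma^2t^2/2)^{\alpha/2}\big\}.$$

*(b) For every estimator $\tilde\theta$ based on the observed data, uniformly in $x>0$,*
$$\sup_{\beta_0,\beta}\mathbb P(|\tilde\theta-\bar Y_N|>x)\ge\mathbb P(|\hat\theta_{\rm LS}-\bar Y_N|>x)-o(1).$$
*In particular, if $d/n^{\alpha/2}\to\infty$, no estimator of $\bar Y_N$ is root-$n$ consistent uniformly in $(\beta_0,\beta)$.*

**Proof.** Part (a) follows from (3.1) and Theorem 2.1.

Part (b) uses the classical limiting Bayes argument. Put $U_i=(1,Z_i^T)^T$, $T=\sum_{j>n}U_j$ and $M_U=\sum_{i\le n}U_iU_i^T$. By step a) in the proof of Theorem 2.1, $M_U$ is invertible with probability tending to one.

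Give $(\beta_0,\beta)$ the prior $N(0,rI)$. Given the data, $\sqrt n\,\bar Y_N$ is normal, and as $r\to\infty$ its variance tends to
$$\varsigma^2n\,(N-n+T^TM_U^{-1}T)/N^2 .$$
Now $T^TM_U^{-1}T$ is the minimum of $\|y\|_2^2$ subject to $\sum_{i\le n} y_iU_i=T$. The substitution $y_i=NP_i-1$ turns this constraint into (2.1), so the minimum equals $(N-n)^2/n+N^2\Delta_{\rm LS}/n^2$. The limiting variance is therefore that of (3.1) with $\Delta=\Delta_{\rm LS}$.

Among intervals of a given length, a normal law gives the greatest mass to the one centered at its mean. Apply this to the posterior, average over the data, and let $r\to\infty$. The final claim follows from (3.1) and Theorem 2.1. □

## 4. The simulation studies revisited.

We report no new simulations. Instead we apply the theory to the first scenario of Chan, Liu, Yam and Yung, a linear model with normal errors whose Cauchy case lies outside their results.

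Let $Z$ be symmetric $\alpha$-stable with $\alpha<2$ and $\sigma(\beta)=1$, and let Assumptions 2.1, 3.1 and 3.2 hold. Consider weights with $\Delta=o_p(n^{2/\alpha})$. These include the least squares weights throughout the range of Theorem 2.1, and the Cressie–Read weights for fixed $d$ or below the critical exponent.

By (3.1), $\hat\theta-\bar Y_N=o_p(n^{1/\alpha-1})$, whereas $\bar Y_n-\bar Y_N$ has exact order $n^{1/\alpha-1}$. For recovering the complete-data answer, calibration therefore improves the rate for every $\alpha<2$.

For the center $\beta_0$ the conclusion is different. With $\xi$ a standard symmetric $\alpha$-stable variable, stability gives
$$n^{1-1/\alpha}(\bar Y_n-\beta_0)\to\xi,\qquad n^{1-1/\alpha}(\hat\theta-\beta_0)\to p^{1-1/\alpha}\xi$$
in law. Calibration reduces the scale when $\alpha>1$ and increases it when $\alpha<1$. In the Cauchy case the two limits coincide. The smaller sampling standard errors reported for that case thus do not reflect a first-order gain for $\beta_0$.

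## 5. Conclusion.

Under uniform power tails, calibration remains usable with infinite variance, but $d$ variables cost order $d^{2/\alpha}$ observations at best. For symmetric laws, nonnegative quadratic weights attain this order up to logarithms throughout the range of Theorem 2.2. Empirical likelihood and exponential tilting can pay a further factor of nearly $d$, so their worst-case critical dimension is smaller by a power of $n$.

Several questions remain. The thresholds in Corollary 2.1 are sharp as exponents, and we have not determined the logarithmic factors. The bounds for nonnegative weights use symmetry, and the results on estimators use a linear model. We have also not found the critical exponent of empirical likelihood when more than two moments are assumed, or treated Phase II designs that deliberately include the extreme subjects.

## 6. Appendix: Proof of Theorem 2.3 when $\alpha=2$.

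Here $\zeta=2/q$, so the hypotheses give $q\nu/2<\gamma$ and $\nu-1<\gamma<1$. Take $K=n$, and fix vectors $a_1,\dots,a_K$ that satisfy (2.10) and
$$d/2\le|a_k|^2\le2d,\qquad|a_k^Ta_l|\le C\sqrt{d\log n}\quad(k\ne l).$$
Independent standard normal vectors have these properties with probability tending to one.

Let $Z_i=\xi_ia_{k_i}$ with independent uniform labels, and put $\epsilon_n=n^{(1-\nu)/2}$. The variable $\xi_i$ is symmetric. With probability $1/n$ it has $|\xi_i|=\Lambda\sqrt n$, and otherwise $|\xi_i|$ equals $1$ or $\epsilon_n$ with equal probabilities. For any fixed $\Lambda\ge1$, (2.10) and the Paley–Zygmund inequality give Assumption 2.2 with $\sigma(v)=|v|$. From now on, $c$ and $C$ do not depend on $\Lambda$.

Let $\mathcal F$ be the following event. Exactly one subject $j^*$ has $|\xi_{j^*}|=\Lambda\sqrt n$, and it lies outside Phase II. Exactly one Phase II subject $i^*$ shares its label $k^*$, and $\xi_{i^*}=\epsilon_n\operatorname{sgn}\xi_{j^*}$. By Poisson approximation,
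$$\mathbb P(\mathcal F)\to c_0=\frac{1-p}{4p}\,e^{-1-1/p}>0 .$$

*a) An upper bound for $D$.* Put $Z_i^0=Z_i1\{|\xi_i|\le1\}$, and define $\mathbf Z^0,M^0,b^0$ from these vectors. The matrix Chernoff inequality gives
$$cnI\preceq M^0\preceq\sum_{i\le N}Z_i^0Z_i^{0T}\preceq CnI$$
with probability tending to one. By Markov's inequality, $|b^0|^2\le Cnd$ with probability at least $1-c_0/2$. We work on the intersection of these events with $\mathcal F$, which has probability at least $c_0/2-o(1)$. On it, $\mathbf Z^0=\mathbf Z$ and $b=b^0+(n/N)Z_{j^*}$.

The vector $x^0=\mathbf Z^0(M^0)^{-1}b^0$ satisfies $\|x^0\|_2^2\le Cd$. Hoeffding's inequality over the signs gives $\|x^0\|_\infty=O_p(\sqrt{d\log n/n})=o_p(1)$. Add $(n/N)\Lambda n^{\nu/2}$ to its coordinate $i^*$. The resulting $x$ satisfies $\mathbf Z^Tx=b$ and
$$\|x\|_1\le C\sqrt{nd}+\Lambda n^{\nu/2}\le C\sqrt{nd}$$
for large $n$. Lemma 2.5 supplies a correction with $\|z\|_\infty=o_p(1)$ and $\|z\|_2^2\le Cd$. By (2.8), outside an event of vanishing probability,
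$$D\le Cd+C\Lambda^qn^{q\nu/2}\log n\le Cd .$$

*b) A lower bound for one weight.* Let $v=a_{k^*}/|a_{k^*}|^2$. Then $|v^Tb^0|\le C\sqrt n$ and $\sum_{i\le n}(v^TZ_i)^2\le Cn/d$. Also $|v^TZ_i|\le C\sqrt{(\log n)/d}$ for Phase II subjects $i\ne i^*$. By (2.9),
$$\sum_{i\le n,\,i\ne i^*}|\hat\delta_i\,v^TZ_i|\le C\sqrt{Dn/d}+CD\sqrt{(\log n)/d}\le C\sqrt n .$$
Multiplying $\mathbf Z^T\hat\delta=b$ by $v^T$ now gives
$$\epsilon_n|\hat\delta_{i^*}|\ge(\Lambda n/N-C)\sqrt n .$$
Fix $\Lambda$ so that $p\Lambda>C+1$. Then $\Delta_s\ge\hat\delta_{i^*}^2\ge n^\nu$ with probability at least $c_0/2-o(1)$. □

## References.

Adomaityte, U., Defilippis, L., Loureiro, B. and Sicuro, G. (2023). High-dimensional robust regression under heavy-tailed data: Asymptotics and universality. arXiv:2309.16476.

Chan, K. C. G., Liu, F., Yam, S. C. P. and Yung, S. P. A sharper rate of convergence of generalized empirical likelihood weights for incorporating auxiliary data information. Manuscript.

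Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Stat. Soc. B* **78** 673–700.

Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96** 711–722.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87** 376–382.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* **57** 1548–1566.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* **20** 25–46.

Hellerstein, J. K. and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. *Rev. Econ. Stat.* **81** 1–14.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37** 1079–1111.

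Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* **108** 815–828.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50** 2157–2178.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Ann. Statist.* **32** 1192–1214.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Takanami, K., Takahashi, T. and Kabashima, Y. (2026). Asymptotic analysis of empirical risk minimization on entry-wise i.i.d. heavy-tailed data. arXiv:2610.07637.

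Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* **110** 910–922.
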